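# When Can Implicit Bias Imply Adversarial Robustness? A Sharp Capacity for Polynomial ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Min and Vidal (2024, 2025) found that a polynomial ReLU activation (pReLU) of degree $p$ makes neurons align with the cluster centers of the data, so that standard training yields a robust classifier. Their centers are orthonormal, which allows at most $D$ clusters in dimension $D$. We determine how many generic clusters this mechanism can handle. For $K=D^\kappa$ random centers and every $p\ge3$, there is a sharp threshold
$$\kappa^*=\frac{p^2}{2(p+1)}.$$
Below it, max-margin pReLU networks are optimally robust for every labeling of the clusters. Above it, there is a labeling for which every KKT point of the margin problem is non-robust. No width or initialization can then lead gradient flow to a robust limit that fits the data. This failure begins polynomially earlier than the failure of alignment. For $\kappa^*<\kappa<p/2$, every neuron of a max-margin network is within angle $o(1)$ of a center, yet the robust radius vanishes at a rate whose exponent we determine. The cause is a small tilt that is shared by the neurons and forced by margin maximization.

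## 1 Introduction

Small input perturbations can change the predictions of accurate neural networks (Szegedy et al., 2014). Whether a robust classifier exists depends on the geometry of the data (Pal et al., 2023). Whether training finds one depends on the implicit bias of the algorithm. Frei et al. (2023) separated these two questions: on $K$ nearly orthogonal clusters, robust shallow ReLU networks exist, but gradient flow converges to networks that an attack of radius $O(1/\sqrt K)$ defeats.

Min and Vidal (2024) traced this failure to neurons that average the subclass centers. They proposed the pReLU activation, under which neurons learn individual centers instead. For orthonormal centers, Li et al. (2025) proved the averaging claim, and Min and Vidal (2025) proved that pReLU training can reach optimal robustness. Orthonormality, however, limits the number of subclasses to the dimension and removes the correlations between their centers. Two questions remain once these correlations are present. How many subclasses can a pReLU network learn robustly? And is learning the centers enough for robustness?

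**Paper contributions.** We answer both questions for $K=D^\kappa$ random centers.

- **A sharp capacity.** For $p\ge3$, the implicit bias is compatible with robustness for all labelings when $\kappa<\kappa^*$ (Theorem 1), and is not when $\kappa>\kappa^*$ (Theorem 2). The negative result covers every KKT point of every width.
- **Alignment does not imply robustness.** Max-margin neurons align with the centers for all $\kappa<p/2$ (Proposition 1). Throughout this range we compute the robust radius up to logarithmic factors, for a family of labelings that ranges from linearly separable to purely random (Theorem 3).

For example, when $p=3$ the neurons stay aligned up to $D^{3/2}$ subclasses. Robustness is lost at $D^{9/8}$ subclasses for the worst labeling, and at $D^{6/5}$ for random labels.

**Relation to existing analysis on implicit bias.** We use the convergence of homogeneous networks to KKT points (Lyu and Li, 2020; Ji and Telgarsky, 2020). The idea of deducing a universal attack from the KKT conditions is due to Vardi et al. (2022) and Frei et al. (2023). Global margin maximizers describe wide networks under vanishing weight decay (Wei et al., 2019) and, under convergence assumptions, infinite-width gradient flow (Chizat and Bach, 2020). Like Morwani et al. (2024), we study them through duality.

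**Paper organization.** Section 2 gives the setting and Section 3 the main results. Section 4 explains the mechanism and states two structural propositions. The proofs are in the appendices.

**Notation.** We write $\sigma(t)=\max\{t,0\}$, $[K]=\{1,\dots,K\}$ and $p'=p/(p-1)$. Limits are as $D\to\infty$. Positive constants $c,C$ may change between lines and depend only on the fixed parameters $p,\kappa,\alpha,\varepsilon$. The notation $\tilde O$ hides powers of $\log D$. "With high probability" (w.h.p.) means with probability $1-o(1)$ over the centers, and over the labels when they are random. Error terms are uniform over the labelings and networks that a statement quantifies over.

## 2 Problem Setting

**Data distribution.** Fix $\kappa>0$ and $\alpha\ge0$, and let $K=\lceil D^\kappa\rceil$. The subclass centers $\mu_1,\dots,\mu_K$ are independent and uniform on $\{\pm D^{-1/2}\}^D$. They are unit vectors, and w.h.p. their correlations are $\tilde O(D^{-1/2})$. A *labeling* assigns a class $y_k\in\{\pm1\}$ to each subclass. The *coordinate labeling* is $y_k=\operatorname{sign}\langle e_1,\mu_k\rangle$.

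A test sample is $(x,y)=(\mu_k+\xi,\,y_k)$, where $k$ is uniform on $[K]$ and $\xi\sim\mathcal N(0,\alpha^2I/D)$. The training set is $\{(\mu_k,y_k)\}_{k\le K}$, as in the alignment analysis of Min and Vidal (2024).

**Robustness of a classifier.** The robust accuracy at radius $r$ is
$$\operatorname{Acc}_r(f)=\mathbb P_{(x,y)}\Big(\min_{\|d\|\le r}yf(x+d)>0\Big).$$
We call $f$ *optimally robust* if $\operatorname{Acc}_r(f)=1-o(1)$ for every fixed $r<1/\sqrt2$. For balanced classes this radius cannot be improved, since the subclasses are translates of one another by vectors of length $\sqrt2+o(1)$.

**Shallow networks with pReLU activation.** For real $p>2$ and $\theta=\{(w_j,v_j)\}_{j\le h}$, let
$$f(x;\theta)=\sum_{j=1}^h v_j\frac{\sigma^p(\langle w_j,x\rangle)}{\|w_j\|^{p-1}},$$
where terms with $w_j=0$ are omitted. The robust classifier proposed by Min and Vidal (2024) is
$$F^{(p)}(x)=\sum_{k=1}^Ky_k\,\sigma^p(\langle\mu_k,x\rangle).$$

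**Gradient flow training.** We run gradient flow on $\mathcal L(\theta)=\sum_k\ell(y_kf(\mu_k;\theta))$, with $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. The network is locally Lipschitz, homogeneous in $\theta$, and definable in an o-minimal structure. The results of Lyu and Li (2020) and Ji and Telgarsky (2020) therefore apply. If $\mathcal L<\ell(0)$ at some time, then $\theta(t)$ converges in direction to a KKT point of
$$\min_\theta\tfrac12\|\theta\|^2\quad\text{subject to}\quad y_kf(\mu_k;\theta)\ge1\ \ \text{for all }k.\tag{1}$$

**KKT points and max-margin networks.** Put $u_j=w_j/\|w_j\|$, $s_j=\operatorname{sign}v_j$ and $a_j=|v_j|\|w_j\|$. Then $f(x)=\sum_js_ja_j\sigma^p(\langle u_j,x\rangle)$. We call $a_j$ the *mass* of neuron $j$, and write $M=\sum_ja_j$. For multipliers $\lambda_l\ge0$, let
$$H_\lambda(u)=\sum_l\lambda_ly_l\,\sigma^p(\langle u,\mu_l\rangle).$$
Stationarity reads $v_j=\|w_j\|H_\lambda(u_j)$ and $w_j=v_j[\nabla H_\lambda(u_j)-(p-1)H_\lambda(u_j)u_j]$. Since $\langle\nabla H_\lambda(u),u\rangle=pH_\lambda(u)$, it forces $H_\lambda(u_j)=s_j$. Together with complementary slackness, this gives
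$$s_ju_j=\sum_l\lambda_ly_l\,\sigma^{p-1}(\langle u_j,\mu_l\rangle)\,\mu_l,\qquad \lambda_l=\lambda_ly_lf(\mu_l),\qquad \sum_l\lambda_l=M.\tag{2}$$

A *max-margin network* minimizes (1) over all widths. When (1) is feasible, one exists with $h\le K+1$ by Carathéodory's theorem. The minimax theorem, applied to the convex hull of the vectors $\pm(y_k\sigma^p(\langle u,\mu_k\rangle))_k$ with $\|u\|=1$, gives $\lambda\ge0$ such that $\sum_l\lambda_l=M$ and
$$|H_\lambda(u)|\le1\quad\text{for all unit }u.\tag{3}$$
Equality then holds throughout $M\le\sum_l\lambda_ly_lf(\mu_l)=\sum_ja_js_jH_\lambda(u_j)\le M$. Hence these multipliers also satisfy (2).

We call a KKT point *aligned* if it is a max-margin network, or if every center is within distance $\delta_p$ of some $u_j$. Here $\delta_p>0$ is a small constant depending only on $p$. The second case describes a training run that has learned all the subclasses. Proposition 1 justifies the name in the first case.

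## 3 Main Results on Adversarial Robustness

**Alignment and generalization.** Neuron alignment persists far beyond $K=D$.

**Proposition 1 (Alignment up to $D^{p/2}$ subclasses).** *Let $p>2$ and $\kappa<p/2$. W.h.p., for every labeling, $F^{(p)}$ is optimally robust, and every aligned KKT point has the following properties.*

- *Each neuron $j$ satisfies $\|u_j-\mu_{k(j)}\|=O(D^{-c})$ and $s_j=y_{k(j)}$ for some index $k(j)$.*
- *The subclass masses $A_k=\sum_{j:k(j)=k}a_j$ satisfy $\sum_k|A_k-1|=O(D^{-c}K)$.*
- *The clean accuracy is $1-o(1)$.*

In particular, $F^{(p)}$ attains a $1-o(1)$ fraction of the maximum margin. The range of $\kappa$ cannot be enlarged past $p/2$, because the two neurons $\pm e_1$ fit the coordinate labeling with total mass $2D^{p/2}$.

**The robust capacity.** Robustness has the strictly smaller threshold $\kappa^*=p^2/(2p+2)$.

**Theorem 1 (Robustness below capacity).** *Let $p\ge3$ and $\kappa<\kappa^*$. W.h.p., the following hold for every labeling.*

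- *Every aligned KKT point is optimally robust and satisfies $\sup_{\|x\|=1}|f(x)-F^{(p)}(x)|=o(1)$.*
- *Start gradient flow at width $K$ from $w_k=\sqrt{2\log K}\,\mu_k$ and $v_k=\sqrt{2\log K}\,y_k$. Then the network is optimally robust uniformly over $t\ge0$, and it converges in direction to an aligned KKT point.*

**Theorem 2 (No robust KKT point above capacity).** *Let $p\ge3$, $\kappa>\kappa^*$ and $\varepsilon>0$, and put $K_0=\min\{K,D^{p/2}\}$. W.h.p., the following holds for every labeling, unit vector $e$ and $\gamma>0$ such that $y_k\langle e,\mu_k\rangle\ge\gamma$ for all $k$. Let*
$$r=\frac{D^{(p-1)/2+\varepsilon}}{\gamma\,K_0^{(p+1)/p}}.$$
*Then every KKT point of (1), of any width, has a class $\bar y$ such that*
$$\mathbb P\big(y=\bar y\ \text{ and }\ yf(x-yre)>0\big)=o(1).$$
*In particular, for the coordinate labeling, every KKT point has $\operatorname{Acc}_r(f)\le\frac12+o(1)$ at $r=D^{p/2+\varepsilon}K_0^{-(p+1)/p}$. This radius tends to zero when $\varepsilon$ is small.*

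**Remark 1.** For $\kappa^*<\kappa<p/2$, the initialization in Theorem 1 is still optimally robust and still has loss below $\ell(0)$. Under the coordinate labeling, gradient flow therefore turns an optimally robust network into a non-robust one.

**Remark 2.** In terms of the degree, alignment for all labelings holds once $p>2\kappa$. For $\kappa\ge9/8$, the threshold for robustness is $p=\kappa+\sqrt{\kappa^2+2\kappa}$.

**The robust radius of aligned networks.** Now let $y_k=\zeta_k\operatorname{sign}\langle e_1,\mu_k\rangle$. The $\zeta_k$ are independent signs, independent of the centers, with mean $\rho=\rho(D)\in[0,1]$. Thus $\rho=1$ is the coordinate labeling and $\rho=0$ gives random labels. Define
$$m=\sum_ky_k\mu_k,\qquad d_0=\frac m{\|m\|},\qquad \beta=\frac{K^{1/p}}{D^{(p-1)/2}}\sqrt{K+\frac{\rho^2K^2}D}.$$

**Theorem 3 (Robust radius).** *Let $p>2$ and $\kappa<p/2$. W.h.p., every aligned KKT point satisfies the following.*

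- *If $\beta=O(D^{-\varepsilon})$ for some $\varepsilon>0$, then $f$ is optimally robust.*
- *For any $\beta$, $\operatorname{Acc}_r(f)=1-o(1)$ at $r=(\log D)^{-C}/(1+\beta)$.*
- *If $\beta\to\infty$, then $\mathbb P\big(yf(x-yC\beta^{-1}d_0)>0\big)=o(1)$.*

The direction $d_0$ is the one Min and Vidal (2024) used to attack ReLU networks. Here it defeats a pReLU network that has learned the centers.

For the coordinate labeling, the radii in Theorems 2 and 3 have the same exponent. This gives the following picture.

| Regime | Largest radius at which some KKT point has accuracy $1-o(1)$ |
|---|---|
| $\kappa<\kappa^*$ | $1/\sqrt2-o(1)$ |
| $\kappa^*<\kappa<p/2$ | $D^{\,p/2-\kappa(p+1)/p+o(1)}$ |
| $\kappa\ge p/2$ | at most $D^{-1/2+o(1)}$ |

**Remark 3.** The failure does not require a predictive coordinate. For random labels and $2<p<4$, Theorem 3 gives a transition at $\kappa=p(p-1)/(p+2)<p/2$. This exponent is below one when $p<1+\sqrt3$. In that case alignment without robustness occurs with far fewer subclasses than dimensions.

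**Comparison with prior work.** Frei et al. (2023) prove non-robustness of all KKT points for ReLU networks. For random centers, their assumptions allow $K=\tilde O(\sqrt D)$. Theorem 2 gives such a result for the activation designed to avoid that failure, and Theorem 1 shows that its threshold is exact. The guarantees of Min and Vidal (2025) concern orthonormal centers, where the tilt described below vanishes. Our results thus limit the extension of their theory without contradicting it. Both of those works allow noisy training samples, which we do not.

Krotov and Hopfield (2018) observed empirically that high-degree rectified polynomials improve robustness. The tilt is close in spirit to the "dense mixtures" that Allen-Zhu and Li (2021) found in ReLU networks trained on sparse codes, and to the non-robust features of Ilyas et al. (2019). Here it is forced by the optimality conditions. This distinguishes it from brittleness inherited from random initialization (Rabinovich and Weiss, 2026).

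## 4 Discussion on Neuron Alignment

### 4.1 Why aligned neurons tilt

We start with a heuristic for the coordinate labeling. Tilt the $k$th neuron of $F^{(p)}$ by $\delta y_ke_1$, for every $k$. Each center loses margin of order $\delta^2$ from its own neuron. It gains margin of order $K\delta D^{-p/2}$ from the other neurons. The best tilt is therefore $\delta\asymp KD^{-p/2}$, which vanishes for $\kappa<p/2$.

An attack of radius $r$ along $e_1$ shifts all $K$ pre-activations by about $r\delta$. It overturns the prediction once $K(r\delta)^p\gg1$. Alignment thus needs only $\delta\ll1$, while robustness needs $\delta\ll K^{-1/p}$. These two conditions give the exponents $p/2$ and $\kappa^*$.

To state the precise result, let $G$ be the Gram matrix of the centers. For a large constant $C_0$, put
$$\tau=C_0\sqrt{\frac{\log D}{D}},\qquad g_k=\sum_{l\ne k}y_l\,\sigma^{p-1}(G_{kl})\,\mu_l,\qquad \Gamma=\max_k\|g_k\|+\sqrt K\,\tau^{p-1}.$$

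**Proposition 2 (Tilt of aligned neurons).** *In the setting of Proposition 1, every neuron satisfies*
$$u_j=(1+O(\Gamma))\,\mu_k+y_kg_k+\mathrm{err}_j,\qquad k=k(j),\qquad \|\mathrm{err}_j\|=O(D^{-c}\Gamma).$$
*Moreover, $\max_k|A_k-1|=O(D^{-c}+K\Gamma^p)$.*

### 4.2 Why no KKT point avoids the tilt

A general KKT point need not be aligned. By (2), however, each of its neurons is a combination of centers whose coefficients have $\ell_1$ norm
$$N_j=\sum_l\lambda_l\,\sigma^{p-1}(\langle u_j,\mu_l\rangle).$$
If a direction $e$ separates the classes with margin $\gamma$, then $s_j\langle u_j,e\rangle\ge\gamma N_j$. To avoid a tilt, the multipliers would have to concentrate on centers that most neurons do not activate. The next proposition rules this out.

**Proposition 3 (Coefficients cannot stay small).** *Let $p\ge3$, $\kappa>(p-1)/2$ and $\varepsilon>0$. W.h.p., for every labeling and every KKT point,*
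$$\Big(\frac1M\sum_ja_jN_j^2\Big)^{1/2}\ge\frac{K_0}{D^{(p-1)/2+\varepsilon}}.$$

Small coefficients would force the multipliers to be spread out and the neurons to be nearly orthogonal. But nearly orthogonal neurons activate almost every center, which makes the coefficients large.

## 5 Conclusion

For $p\ge3$, the implicit bias of pReLU networks is compatible with robustness for all labelings up to $D^{p^2/(2p+2)}$ random subclasses, and this exponent is sharp. Beyond it, training can recover the centers and still produce a fragile classifier.

Our positive result covers aligned KKT points and gradient flow from an explicit initialization. We do not prove that random initialization reaches such a point. Noisy training samples, the critical case $\kappa=\kappa^*$, and the random-label threshold for $p\ge4$ also remain open.

## A Auxiliary Lemmas

Throughout, $D$ is sufficiently large and $\eta=K^{1/p}\tau$. If $\kappa<p/2$, then $\eta=O(D^{-c})$. For a network $f$ and $s\in\{\pm1\}$, define
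$$P_s(x)=\Big(\sum_{j:s_j=s}a_j\sigma^p(\langle u_j,x\rangle)\Big)^{1/p},\qquad \|x\|_f=\Big(\sum_ja_j|\langle u_j,x\rangle|^p\Big)^{1/p}.$$
Then $sf(x)>0$ exactly when $P_s(x)>P_{-s}(x)$. Minkowski's inequality and Gaussian moments give
$$|P_s(x)-P_s(x')|\le\|x-x'\|_f,\qquad \mathbb E\|\xi\|_f^p=O(MD^{-p/2}).\tag{4}$$

### A.1 Geometry of the centers

**Lemma 1.** *W.h.p. the following hold. For all $k\ne l$, all $S\subseteq[K]$ and all coefficient vectors $\phi$,*
$$|G_{kl}|\le\tau,\qquad \|G_S-I\|\le\tau\sqrt{|S|}+\tau^2|S|,\qquad \Big\|\sum_{l\in S}\phi_l\mu_l\Big\|\le(1+\tau\sqrt{|S|})\|\phi\|_2,\tag{5}$$
*where $G_S$ is the principal submatrix. For all unit $x$ and nonempty $S$,*
$$\sum_{l\in S}|\langle x,\mu_l\rangle|^p\le\max_{l\in S}|\langle x,\mu_l\rangle|^{p-2}+(2\eta)^p+O(D^{-c}).\tag{6}$$
*If $\kappa<p/2$, then for all $x$ and $\phi$,*
$$\|(\langle x,\mu_l\rangle)_l\|_p\le(1+o(1))\|x\|,\qquad \Big\|\sum_l\phi_l\mu_l\Big\|\le2\|\phi\|_{p'}.\tag{7}$$
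*If in addition $\|u-\mu_k\|\le\delta$ and $\|\phi\|_\infty\le1$, then $\|(\langle u,\mu_l\rangle)_{l\ne k}\|_p\le\eta+2\delta$, and*
$$\Big\|\sum_{l\ne k}\phi_l\big[\sigma^{p-1}(\langle u,\mu_l\rangle)-\sigma^{p-1}(G_{kl})\big]\mu_l\Big\|\le C(\eta+\delta)^{p-2}\delta,\tag{8}$$
$$\Big\|\sum_{l\ne k}\phi_l\,\sigma^{p-1}(G_{kl})\,\mu_l\Big\|\le\bar\Gamma:=\sqrt K\tau^{p-1}+K\tau^p.\tag{9}$$

*Proof.* The first bound in (5) follows from Hoeffding's inequality. For fixed $S$, Vershynin (2018, Theorem 4.6.1 and its proof) gives $\|G_S-I\|\le\max\{b,b^2\}$ with probability at least $1-2e^{-t^2}$, where $b=C(\sqrt{|S|}+t)/\sqrt D$. Take $t^2=3|S|\log K$ and a union bound over $S$. This proves the second bound, which implies the third.

By (5), the $i$ largest numbers $|\langle x,\mu_l\rangle|$ have Euclidean norm at most $1+\tau\sqrt i$. So the $\lceil\sqrt D\rceil$ largest have squared sum at most $1+O(D^{-c})$. Those among them that belong to $S$ contribute at most the first term of (6) plus $O(D^{-c})$. Also, the $i$th largest is at most $i^{-1/2}+\tau$, so its $p$th power is at most $2^pi^{-p/2}+(2\tau)^p$. Summing over $i>\sqrt D$ proves (6).

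The first bound in (7) follows from (6), and the second is its dual. The bound $\eta+2\delta$ follows from (5) and (7). For (8), use
$$|\sigma^{p-1}(a)-\sigma^{p-1}(b)|\le(p-1)(|a|+|b|)^{p-2}|a-b|,$$
then Hölder's inequality with $1/p'=(p-2)/p+1/p$, and then (7). Finally, (9) follows from (5). ∎

### A.2 Nearly orthogonal neurons activate almost every center

**Lemma 2.** *W.h.p. the following holds for every finitely supported probability distribution $\pi$ on the unit sphere. Suppose independent $u,u'\sim\pi$ satisfy $\mathbb E|\langle u,u'\rangle|\le(\log D)^{-5}$. Then all but $O(D\log^2D)$ centers satisfy*
$$\mathbb E_{u\sim\pi}\,\sigma(\langle u,\mu_l\rangle)\ge\frac1{40\sqrt D}.$$

*Proof.* Let $n=\lceil\log^2D\rceil$. Call a tuple $U=(u_1,\dots,u_n)$ of unit vectors *admissible* if its Gram matrix has norm at most $2$. For such a tuple,
$$\Psi_U(x)=\frac1n\sum_{i=1}^n\sigma(\langle u_i,x\rangle)$$
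is convex and $\sqrt{2/n}$-Lipschitz.

Let $\mu$ be a random center. For unit $u$, the variable $X=\langle u,\mu\rangle$ is symmetric, with $\mathbb EX^2=1/D$ and $\mathbb EX^4\le3/D^2$. Hölder's inequality gives $\mathbb E|X|\ge1/\sqrt{3D}$. Hence $\mathbb E\Psi_U(\mu)\ge0.28/\sqrt D$.

Talagrand's inequality (see Ledoux, 2001, Section 4.2) states that every convex $L$-Lipschitz function satisfies $\mathbb P(|\Psi(\mu)-\mathbb E\Psi(\mu)|\ge t)\le Ce^{-cDt^2/L^2}$. Therefore
$$\mathbb P\big(\Psi_U(\mu)\le0.2/\sqrt D\big)\le Ce^{-cn}\le K^{-2}.$$
The probability that at least $J$ centers satisfy this inequality is at most $K^JK^{-2J}=K^{-J}$.

The admissible tuples contain a net of size $(CD)^{nD}$ that approximates each vector of a tuple to within $1/D$. Take $J=\lceil C'nD\rceil$ with $C'$ large, and apply a union bound over the net. W.h.p., for every admissible $U$, fewer than $J$ centers satisfy $\Psi_U(\mu_l)\le0.1/\sqrt D$.

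Now fix $\pi$, and let $B$ be the set of centers that violate the conclusion. Draw the entries of $U$ independently from $\pi$. Since $\mathbb E\sum_{i\ne j}|\langle u_i,u_j\rangle|=o(1)$, the tuple is admissible with probability $1-o(1)$. For each $l\in B$, Markov's inequality gives $\Psi_U(\mu_l)\le0.1/\sqrt D$ with probability at least $3/4$. So some admissible $U$ satisfies this for at least half of $B$. Hence $|B|\le2J$. ∎

### A.3 Sufficiently accurate alignment gives robustness

**Lemma 3.** *Let $\kappa<p/2$ and assume the conclusions of Lemma 1. Suppose the neurons of a network are assigned to centers so that $s_j=y_{k(j)}$ and*
$$\max_j\|u_j-\mu_{k(j)}\|=o(K^{-1/p}),\qquad \max_k|A_k-1|=o(1).$$
*Then the network is optimally robust, and $\sup_{\|x\|=1}|f(x)-F^{(p)}(x)|=o(1)$.*

*Proof.* Let $P_s^0$ denote the functions $P_s$ of $F^{(p)}$. Replace each $u_j$ by $\mu_{k(j)}$, and then each $A_k$ by $1$. Minkowski's inequality and (7) give $|P_s(x)-P_s^0(x)|=o(1)\|x\|$ and $P_s^0(x)\le2\|x\|$. This proves uniform closeness.

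With probability $1-o(1)$, we have $\|\xi\|\le\alpha+1$ and, by (4), $\|\xi\|_{F^{(p)}}=o(1)$. For $\|d\|\le1$, write $d=d_1\mu_k+d_\perp$ with $d_\perp\perp\mu_k$. By (5) and (7),
$$(P_{y_k}-P_{-y_k})(\mu_k+\xi+d)\ge1-|d_1|-\|d_\perp\|-o(1)\ge1-\sqrt2\|d\|-o(1).\qquad∎$$

## B Proofs for Propositions 1 and 2

We work on the event of Lemma 1. Lemma 3 shows that $F^{(p)}$ is optimally robust. Fix an aligned KKT point.

**Step 1: The multipliers are bounded.** Let $k$ attain $\lambda_{\max}=\max_l\lambda_l$. For a max-margin network, (3) at $u=\mu_k$ gives $\lambda_{\max}(1-\eta^p)\le1$. In the other case, some $u_j$ is within $\delta_p$ of $\mu_k$, and
$$1=|H_\lambda(u_j)|\ge\lambda_{\max}\big[(1-\delta_p^2/2)^p-(\eta+2\delta_p)^p\big].$$
In both cases $\lambda_{\max}\le1+c_p$, where $c_p\in(0,1)$ can be made arbitrarily small through the choice of $\delta_p$. In particular, $M\le2K$.

**Step 2: Every neuron is near a center.** Apply (6) to $S=\{l:y_l=s_j,\ \langle u_j,\mu_l\rangle>0\}$. This gives
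$$1=s_jH_\lambda(u_j)\le(1+c_p)\Big(\max_{l\in S}\langle u_j,\mu_l\rangle^{p-2}+o(1)\Big).$$
Let $k=k(j)$ attain the maximum, and put $b=\|u_j-\mu_k\|$. For small $c_p$, the distance $b$ is small enough that $8(\eta+2b)^{p-2}\le1/4$. By (2),
$$u_j=\lambda_k\langle u_j,\mu_k\rangle^{p-1}\mu_k+y_k\hat g_j,\qquad \hat g_j=\sum_{l\ne k}\lambda_ly_l\,\sigma^{p-1}(\langle u_j,\mu_l\rangle)\,\mu_l.\tag{10}$$
Since $u_j$ and $\mu_k$ are unit vectors,
$$\big|\lambda_k\langle u_j,\mu_k\rangle^{p-1}-1\big|\le\|\hat g_j\|,\qquad b\le2\|\hat g_j\|.\tag{11}$$
Lemma 1 gives $\|\hat g_j\|\le4(\eta+2b)^{p-1}$, so $b\le(\eta+2b)/4$. Consequently
$$\delta:=\max_j\|u_j-\mu_{k(j)}\|\le\eta.$$

**Step 3: The masses.** Define
$$\chi_k^p=\sum_ja_j|\langle u_j-\mu_{k(j)},\mu_k\rangle|^p.$$
By (7), $\sum_k\chi_k^p\le4K\delta^p$. By Minkowski's inequality,
$$\sum_{j:k(j)\ne k}a_j|\langle u_j,\mu_k\rangle|^p\le(2\eta+\chi_k)^p.\tag{12}$$

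Let $E=\{k:A_k=0\}$. For $k\in E$, feasibility and (12) force $\chi_k\ge1/2$. Hence $|E|=O(K\delta^p)$. For $k\notin E$, (11) gives $\lambda_k>0$, so $y_kf(\mu_k)=1$. The neurons assigned to $k$ contribute $A_k(1-O(\delta^2))$ to this margin. In both cases,
$$|A_k-1|=O(\eta^2+\chi_k^p).\tag{13}$$
Summing gives $\sum_k|A_k-1|=O(\eta^2K)$.

By Markov's inequality, $\chi_k\le\sqrt\eta$ for all but $o(K)$ indices. For these indices, (12) and (13) give
$$P_{y_k}(\mu_k)=1+o(1),\qquad P_{-y_k}(\mu_k)=o(1),\qquad \|\mu_k\|_f=1+o(1).\tag{14}$$
By (4), the same estimates hold at the test point $\mu_k+\xi$ with probability $1-o(1)$. This proves Proposition 1.

**Step 4: The tilt.** Put $\Delta=\max_j\|\hat g_j-g_{k(j)}\|$. By (11),
$$\delta\le2(\Gamma+\Delta),\qquad |\lambda_l-1|=O(\Gamma+\Delta)\quad(l\notin E).$$
We pass from $\hat g_j$ to $g_k$, where $k=k(j)$, by three replacements.

1. Replace $u_j$ by $\mu_k$. By (8), the change is $O(\eta^{p-2}\delta)$.
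2. Replace $\lambda_l$ by $1$ for $l\notin E$. By (7), the change is $O((\Gamma+\Delta)\eta^{p-1})$.
3. Replace $\lambda_l$ by $1$ for $l\in E$. Since $|\lambda_l-1|\le1$, (5) bounds the change by
$$(1+\tau\sqrt{|E|})\sqrt{|E|}\,\tau^{p-1}=O(\delta^{p/2}\Gamma+\delta^p).$$

Since $\delta\le\min\{\eta,2(\Gamma+\Delta)\}$, these add up to $\Delta\le O(D^{-c})(\Gamma+\Delta)$. Thus $\Delta=O(D^{-c}\Gamma)$ and $\delta=O(\Gamma)$. Equations (10) and (11) give the expansion of $u_j$. Equation (13), with $\chi_k^p\le4K\delta^p$, gives the bound on $\max_k|A_k-1|$. ∎

## C Proofs for Theorems 1 and 3

### C.1 Proof for Theorem 1

By (9), $K^{1/p}\bar\Gamma=O(D^{-c})$ whenever
$$\kappa<\min\Big\{\frac{p(p-1)}{p+2},\ \frac{p^2}{2p+2}\Big\}.$$
For $p\ge3$, this minimum is $\kappa^*$. Since $\Gamma\le2\bar\Gamma$ for every labeling, Proposition 2 and Lemma 3 prove the first statement.

For the second statement, put $q_k=y_kf(\mu_k)$ and $\lambda_k=-\ell'(q_k)$. The flow preserves $v_k=y_k\|w_k\|$, and
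$$\dot a_k=2a_ky_kH_\lambda(u_k),\qquad \dot u_k=y_k(I-u_ku_k^\top)\nabla H_\lambda(u_k).$$
Choose $\delta_0$ with $\bar\Gamma=o(\delta_0)$ and $\delta_0=o(K^{-1/p})$. We show that the following region is invariant:
$$\max_k\|u_k-\mu_k\|\le\delta_0,\qquad \max_kq_k-\min_kq_k\le1,\qquad \min_kq_k\ge2.\tag{15}$$
Initially $q_k=2(1+O(\eta^p))\log K=2\log K+o(1)$. So the flow starts in the interior, and its loss is $O(1/K)<\ell(0)$.

In the region (15), the $\lambda_k$ are within a constant factor of each other. For $j\ne k$ we have $|\langle u_j,\mu_k\rangle|\le\tau+\delta_0=o(K^{-1/p})$. Thus $q_k=a_k+o(\max_ja_j)$. Since the $q_k$ are comparable,
$$a_k=(1+o(1))q_k,\qquad \dot a_k=(2+o(1))a_k\lambda_k.$$
By (8) and (9),
$$\dot u_k=p\lambda_k\langle u_k,\mu_k\rangle^{p-1}(I-u_ku_k^\top)\mu_k+o(\lambda_k\delta_0),$$
where the error is orthogonal to $u_k$. Hence $\frac d{dt}\langle u_k,\mu_k\rangle>0$ whenever $\|u_k-\mu_k\|=\delta_0$. Also $\|\dot u_k\|=O(\lambda_k\delta_0)$ throughout the region.

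The motion of the directions contributes to $\dot q_k$ at most
$$p\sum_ja_j|\langle u_j,\mu_k\rangle|^{p-1}\|\dot u_j\|=O(a_k\lambda_k\delta_0K^{1/p})=o(a_k\lambda_k).$$
The growth of the masses $a_j$ with $j\ne k$ also contributes $o(a_k\lambda_k)$. Therefore
$$\dot q_k=(2+o(1))\,q_k|\ell'(q_k)|>0.$$
For both losses and all $q\ge2$, we have $(q+1)|\ell'(q+1)|\le\frac23q|\ell'(q)|$. So $q_k-q_l$ is strictly decreasing whenever it equals $1$. No boundary of (15) can therefore be crossed.

The margins increase, so $\min_kq_k\ge2\log K-o(1)$ at all times. Hence $a_k/\min_lq_l=1+o(1)$ uniformly in time, and Lemma 3 applies to $f/\min_lq_l$. The flow converges in direction to a KKT point by the results quoted in Section 2. By (15), this KKT point is aligned. ∎

### C.2 Proof for Theorem 3

Put $\omega=D^{-(p-1)/2}$, $Q=1+\rho^2K/D$ and $\Gamma_0=\omega\sqrt{KQ}$. Then $\beta=K^{1/p}\Gamma_0$.

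**Lemma 4 (The tilts point the same way).** *W.h.p., $\Gamma=\tilde O(\Gamma_0)$ and $\max_k|\langle\mu_k,d_0\rangle|=O(\tau+K^{-1/2})$. Moreover, $\langle g_k,d_0\rangle\ge c\Gamma_0$ for all but $O(D^{-c}K)$ indices $k$.*

*Proof.* Condition on $\mu_k$. For $l\ne k$, let $b_l=\sigma^{p-1}(G_{kl})$, $Y_l=y_l\mu_l$ and $X_l=b_lY_l$. These triples are independent and identically distributed. Khintchine's inequalities give $\mathbb Eb_l\asymp\omega$ and $\mathbb Eb_l^4=O(\omega^4)$. Direct computation gives
$$\mathbb EY_l=\frac{\rho e_1}{\sqrt D},\qquad \langle\mathbb EX_l,e_1\rangle=\frac{\rho\,\mathbb Eb_l}{\sqrt D},\qquad \mathbb E\langle Y_l,v\rangle^2=\frac{\|v\|^2}D.$$
Cauchy–Schwarz gives
$$\|\mathbb EX_l\|\le\frac{C\rho\omega}{\sqrt D},\qquad \mathbb E\langle X_l,v\rangle^2\le\frac{C\omega^2\|v\|^2}D.$$

Truncate $X_l$ to the event $|G_{kl}|\le\tau$. This changes nothing under (5), preserves the bound on the mean, and makes $\|X_l\|\le\tau^{p-1}$. The centered sum has expected norm at most $\sqrt K\tau^{p-1}$. The bounded differences inequality and a union bound over $k$ then give
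$$\max_k\|g_k\|\le CK\rho\omega/\sqrt D+\tilde O(\sqrt K\omega)=\tilde O(\Gamma_0).$$

Return to the untruncated variables and consider
$$Z_k=\langle g_k,m-y_k\mu_k\rangle=\sum_lb_l+\sum_{l\ne j}\langle X_l,Y_j\rangle,$$
where all indices differ from $k$. Its mean is
$$(K-1)\,\mathbb Eb_l\,\big(1+(K-2)\rho^2/D\big)\asymp\omega KQ.$$
Terms with disjoint indices are independent. The variance is therefore at most
$$CK\omega^2+CK^3\big(\mathbb E\langle X_l,\mathbb EY_j\rangle^2+\mathbb E\langle\mathbb EX_l,Y_j\rangle^2\big)+CK^2\,\mathbb E\langle X_l,Y_j\rangle^2\le C\omega^2\Big(K+\frac{K^2Q}D\Big).$$
By Chebyshev's inequality, $Z_k\ge c\omega KQ$ except with probability $O(1/K+1/D)$. By Markov's inequality, w.h.p. this holds for all but $O(D^{-c}K)$ indices.

The same calculation with $b_l\equiv1$ gives $\|m\|^2\asymp KQ$ w.h.p. Since $|\langle g_k,\mu_k\rangle|=\tilde O(\Gamma_0)=o(\omega KQ)$, the bound on $\langle g_k,d_0\rangle$ follows. Finally, Hoeffding's inequality gives $|\langle\mu_k,m\rangle|\le1+\tau\|m-y_k\mu_k\|$ for all $k$ w.h.p. ∎

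*First statement.* If $\beta=O(D^{-\varepsilon})$, then $K^{1/p}\Gamma=o(1)$. Proposition 2 and Lemma 3 apply.

*Second statement.* By (7) and Proposition 2,
$$\|d\|_f\le\Big(2\max_kA_k^{1/p}+M^{1/p}O(\Gamma)\Big)\|d\|=\tilde O(1+\beta)\|d\|.$$
At the stated radius this is $o(1)$. Equations (4) and (14) prove the claim.

*Third statement.* If $\beta\to\infty$, then $\tau+K^{-1/2}=o(K^{-1/p})=o(\Gamma_0)$. Proposition 2 and Lemma 4 give
$$s_j\langle u_j,d_0\rangle=\langle g_{k(j)},d_0\rangle+o(\Gamma_0).$$
This is at least $c\Gamma_0$ unless $k(j)$ is one of the exceptional indices in Lemma 4. By Proposition 1, the exceptional neurons have total mass $O(D^{-c}K)$. They also satisfy $|\langle u_j,d_0\rangle|=\tilde O(\Gamma_0)$. W.h.p. each class contains $(\frac12+o(1))K$ centers, so each sign has mass $(\frac12+o(1))K$. For both $s=\pm1$, it follows that
$$P_s(sd_0)\ge c\beta,\qquad P_{-s}(sd_0)=o(\beta).$$
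Take $s=-y$. By (4),
$$(P_s-P_{-s})(x+rsd_0)\ge r(c-o(1))\beta-2\|x\|_f.$$
By (4) and (14), $\|x\|_f=1+o(1)$ with probability $1-o(1)$. The right side is then positive at $r=C/\beta$. ∎

## D Proofs for Proposition 3 and Theorem 2

We work on the events of Lemmas 1 and 2, which do not involve the labeling. For any KKT point, feasibility and (6) give
$$1\le\frac1K\sum_k\|\mu_k\|_f^p\le M\Big(\frac2K+2^p\tau^p\Big)=\tilde O(M/K_0).\tag{16}$$
In particular, $M\ge K_0(\log D)^{-C}$.

### D.1 Proof for Proposition 3

Define
$$T=D^{-\varepsilon}K_0D^{-(p-1)/2},\qquad T_1=D^{\varepsilon/2}T,\qquad \Lambda=2T_1^{p-2}.$$
Decreasing $\varepsilon$ only strengthens the claim, so we may assume $T\ge1$. Since $K_0\le D^{p/2}$, we have $T\le D^{1/2-\varepsilon}$. Since also $p\ge3$,
$$\frac{D\Lambda}{K_0}=2D^{-\varepsilon(p-2)/2}\Big(\frac{K_0}{D^{p/2}}\Big)^{p-3}\le2D^{-\varepsilon/2}.$$
Together with (16), this gives
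$$\tau T=O(D^{-c}),\qquad D\Lambda/M=O(D^{-c}).\tag{17}$$

Sample a neuron $(u,s)$ with probabilities $a_j/M$. All expectations below refer to this sampling. Put
$$t_l=\langle u,\mu_l\rangle,\qquad b_l=\lambda_l\sigma^{p-1}(t_l),\qquad \phi_l=sy_lb_l,\qquad z=(G-I)\phi,\qquad N=\|b\|_1.$$
The KKT conditions (2) become
$$u=\sum_l\phi_l\mu_l,\qquad t=\phi+z,\qquad \frac{\lambda_l}M=\mathbb E[\phi_lt_l].\tag{18}$$
Suppose, for a contradiction, that $\mathbb EN^2\le T^2$.

**Step 1: Off-diagonal terms are small.** Write $|\psi|_*=\|\psi\|_2+\|\psi\|_1/T$. We use the block decomposition of Candès et al. (2006). Sort the entries of $\psi$ by decreasing magnitude and split them into blocks of size $\lceil T^2\rceil$. Each entry of a block is at most the average magnitude in the preceding block. So the Euclidean norms of the blocks sum to at most $|\psi|_*$.

Any two blocks occupy at most $4T^2$ coordinates. Equations (5) and (17) therefore give
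$$|\psi^\top(G-I)\psi'|\le3\tau T\,|\psi|_*|\psi'|_*\qquad\text{for all }\psi,\psi'.\tag{19}$$
Since $\|u\|=1$, this implies $\|b\|_2^2\le1+3\tau T|b|_*^2$. Hence $|b|_*^2\le3(1+N^2/T^2)$ and $\mathbb E|b|_*^2\le6$.

Put $R_l=\mathbb E[b_l|z_l|]$. Apply (19) with $\psi_l=b_l\operatorname{sign}z_l$ and $\psi'=\phi$ to get
$$R:=\sum_lR_l\le18\tau T=O(D^{-c}).\tag{20}$$

**Step 2: Large multipliers carry little mass.** Call $l$ *heavy* if $\lambda_l>\Lambda$. If $l$ is heavy and $t_l>0$, then (18) gives
$$\Lambda t_l^{p-1}\le b_l\le t_l+|z_l|.$$
Thus either $t_l\le|z_l|$ or $t_l\le1/T_1$. Since $b_l=0$ when $t_l\le0$, every heavy index satisfies
$$\sigma(t_l)\le\frac1{T_1}+|z_l|,\qquad b_l\le\frac1{T_1}+2|z_l|.$$
Multiply by $b_l$, sum over heavy indices, and take expectations. Using (18),
$$\frac1M\sum_{l\text{ heavy}}\lambda_l\le\frac T{T_1}+R,\qquad \sum_{l\text{ heavy}}\mathbb Eb_l^2\le\frac T{T_1}+2R.\tag{21}$$
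Both right sides are $O(D^{-c})$.

**Step 3: Independent neurons are nearly orthogonal.** If $l$ is not heavy, (18) gives
$$(\mathbb Eb_l)^2\le\mathbb Eb_l^2\le\Lambda/M+R_l.$$
Treating the cases $R_l\ge\Lambda/M$ and $R_l<\Lambda/M$ separately, we obtain
$$(\mathbb Eb_l)^2\le2R_l+\sqrt{2\Lambda/M}\;\mathbb Eb_l.$$
Sum this over such $l$ and add the second bound in (21). Since $T^2\le D$, equations (17) and (20) give
$$\|\mathbb Eb\|_2^2\le\frac T{T_1}+4R+T\sqrt{2\Lambda/M}=O(D^{-c}).$$
For an independent neuron $u'$, equations (18) and (19) now yield
$$\mathbb E|\langle u,u'\rangle|\le\|\mathbb Eb\|_2^2+3\tau T\,(\mathbb E|b|_*)^2=O(D^{-c}).$$

**Step 4: The contradiction.** By Step 3, Lemma 2 applies to the law of $u$. Let $B$ be its exceptional set, so that $|B|=O(D\log^2D)$. By (17) and (21),
$$\sum_{l\in B}\lambda_l\le\sum_{l\text{ heavy}}\lambda_l+\Lambda|B|=o(M).$$
Since $\sum_l\lambda_l=M$, Jensen's inequality gives
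$$\mathbb EN\ge\sum_{l\notin B}\lambda_l\big(\mathbb E\sigma(t_l)\big)^{p-1}\ge\frac M2(40\sqrt D)^{-(p-1)}.$$
By (16), the right side is at least $D^\varepsilon T(\log D)^{-C}$, which exceeds $T$. This contradicts $\mathbb EN^2\le T^2$. ∎

### D.2 Proof for Theorem 2

Since $\kappa^*>(p-1)/2$, Proposition 3 applies. Use it with $\varepsilon/3$, and put $T=K_0D^{-(p-1)/2-\varepsilon/3}$.

By (2), every neuron satisfies $s_j\langle u_j,e\rangle\ge\gamma N_j\ge0$. Thus $P_{-s}(se)=0$ for both signs $s$. By Jensen's inequality,
$$P_{+1}(e)^p+P_{-1}(-e)^p\ge\gamma^p\sum_ja_jN_j^p\ge M(\gamma T)^p.$$
Choose $s$ with $P_s(se)\ge(M/2)^{1/p}\gamma T$, and let $\bar y=-s$.

By (4) and (16), a test point satisfies $\mathbb E\|x\|_f^p=\tilde O(M/K_0)$. Hence, with probability $1-o(1)$,
$$\|x\|_f\le D^{\varepsilon/3}(M/K_0)^{1/p}.$$
The stated radius satisfies $r\gamma T=D^{2\varepsilon/3}K_0^{-1/p}$. On the event above, (4) gives
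$$(P_s-P_{-s})(x+rse)\ge rP_s(se)-2\|x\|_f\ge\Big(\frac M{K_0}\Big)^{1/p}\big(2^{-1/p}D^{2\varepsilon/3}-2D^{\varepsilon/3}\big)>0.$$
So $\bar yf(x-\bar yre)<0$, which proves the first claim.

For the coordinate labeling, take $e=e_1$ and $\gamma=D^{-1/2}$. W.h.p. each class has probability $\frac12+o(1)$, which gives the bound on the robust accuracy. The exponent of $r$ is
$$\frac p2-\frac{p+1}p\min\Big\{\kappa,\frac p2\Big\}+\varepsilon.$$
Since $\kappa>\kappa^*$, it is negative for small $\varepsilon$. ∎
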